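# How Much Influence Can Communities Retain? The Exponent 9/34 for a Cellular Grid Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Community-based influence maximization saves time by simulating each cascade inside one community. The precision analysis of the Community-based Greedy Algorithm (CGA) of Wang, Cong, Song and Xie requires every node to retain a fixed fraction of its influence under this restriction. Its running time requires the communities to be small. We ask how well any community detection method can meet both requirements.

We answer this question, up to logarithmic factors, for a homogeneous mobile network. Subscribers occupy an $L\times L$ periodic grid of densely populated cells and call the neighboring cells, and each has influence about $\chi$ in the Independent Cascade model. Suppose that no community exceeds the population of $s$ cells, where $1\le s\le L^2/2$. Then the largest influence that all nodes can retain at once is

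$$\max\{\min(s,\chi)^{9/34},\ \min(s/L,\chi^{1/2})\}$$

up to such factors. The upper bound covers all partitions, including those that split cells or have disconnected communities. The matching partition beats the honeycomb by a power of $\chi$. Its communities meet at angles of $144^\circ$, $108^\circ$ and $108^\circ$.

## Categories and Subject Descriptors

G.2.2 [**Discrete Mathematics**]: Graph Theory; G.3 [**Probability and Statistics**]: Stochastic Processes

## General Terms

Algorithms, Theory

## Keywords

Influence Maximization, Community Detection, Lower Bounds, Random Walks

## 1. INTRODUCTION

A mobile social network records who calls whom, and recommendations travel along its edges. Influence maximization [12] asks for $K$ subscribers whose adoption of a product leads to the most adoptions overall. Evaluating candidates on the whole network is costly, so it is attractive to divide the network first.

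Wang et al. [19] follow this plan in CGA. Write $R(\{v\})$ for the influence degree of node $v$, and $R_m(\{v\})$ for its influence degree when diffusion is confined to its community. Their Lemma 1 asserts that

$$R_m(\{v\})\ \ge\ R(\{v\})/\kappa\qquad\text{for every node }v. \tag{1}$$

Here $\kappa=1+\Delta d\,\theta$, where $\theta$ is their threshold for merging communities and $\Delta d$ measures activations lost at the boundary. Their Theorem 1 states the approximation ratio $1-e^{-1/\kappa}$. The running time grows with the largest community. A better detection method would therefore be one that gives a smaller $\kappa$ at the same community size.

We study how far such an improvement can go when the network is organized by location, a setting that Wang et al. propose for future work. Consider an operator whose subscribers call only nearby cells, so that a cascade reaches $\chi$ people on average and stays local. Dividing the territory into large districts costs a typical subscriber almost nothing. However, (1) must also hold at the borders, and in two dimensions there are places where three districts meet.

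The natural guess is that a honeycomb is best, since it gives each of the three districts an angle of $120^\circ$. A subscriber at such a corner retains at most about $\chi^{1/4}$. We show that the guess is wrong and that the correct exponent is $9/34$.

We make two contributions. Both concern the grid network of Section 3 and hold up to logarithmic factors.

First, we bound the retained influence for every partition. Wherever three communities meet, some node retains at most $\chi^{9/34}$. Partitions that avoid such meetings must contain a community that crosses the whole grid. In particular, communities with at most the population of one row of cells force $\kappa\ge\chi^{25/34}$. Even communities with half of all nodes force $\kappa\ge\chi^{1/2}$.

Second, we attain the bound for every size limit from one cell to half the network. In the main construction, one of the three communities reaches each meeting point through a thin corridor. The corridor takes a large angle at short distances and almost no angle at long distances.

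Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 proves the bound for all partitions. Section 5 gives the constructions and the consequence for CGA. Section 6 concludes.

## 2. RELATED WORK

Kempe et al. [12] give the greedy $(1-1/e-\epsilon)$-approximation for influence maximization, and Wang et al. [19] run greedy selection inside communities. Later methods based on partitions include those of Barik et al. [5], Umrawal et al. [17] and Patwardhan et al. [16]. Angell and Schoenebeck [3] use a hierarchical decomposition, and Balkanski et al. [4] use communities to select seeds from samples. Ni et al. [15] choose a partition to maximize the total influence inside communities. That objective is a sum over nodes, whereas (1) concerns the worst node. We know of no earlier tight trade-off between community size and the factor in (1) for a two-dimensional network.

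The closest mathematical results concern nonnegative functions with disjoint supports. For subharmonic functions, Alt et al. [2] show that two such functions cannot both decay more slowly than $r$ at distance $r$ from a common zero. For three functions in the plane, the monotonicity formula of Conti et al. [9] gives the rate $r^{3/2}$, which corresponds to the honeycomb.

Influence satisfies an equation with a source term, because every activated node is counted. Caffarelli et al. [7] extend the result for two functions to $\Delta u\ge-1$. Bucur and Velichkov [6, 18] treat three functions with a source and obtain an exponent above 1. In their scaling, our result gives the sharp exponent $25/17<3/2$ for the smallest of three functions in a discrete setting. We have not seen this exponent or the corridor construction elsewhere. Our bound for two communities is a discrete analogue of [7].

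Our tools are classical. The estimate on circles is Carleman's method [8], and the exponential weight is Agmon's [1]. Meeting points come from Lebesgue's covering theorem [11]. Lemma 6 is a weak form of known estimates for walks in cones [10, 14]. We prove it by the usual perturbation of a harmonic function.

## 3. PRELIMINARIES AND PROBLEM STATEMENT

We define the network and the quantity to be optimized, and then relate cascades to random walks. Table 1 collects the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $L$ | Side of the grid |
| $n$ | Number of nodes at each site (cell) |
| $N=nL^2$ | Number of nodes |
| $\chi$, $\beta=1-1/\chi$ | Influence scale and reproduction number |
| $s$ | Size limit: a community has at most $sn$ nodes |
| $b$ | $\min(s,\chi)$ |
| $\sigma_{\mathcal C}(v)$ | Influence of $v$ inside community $\mathcal C$ |
| $h_{\mathcal C}(v)$ | Discounted lifetime of a random walk in $\mathcal C$ |

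**Cellular Grid Network.** Fix an integer $L\ge3$, a real $\chi\ge2$ and an integer $n\ge4\chi^4$. Each site of the torus $\mathbb Z_L^2$ holds $n$ nodes. Each node has a directed edge to every node at the four adjacent sites. All edges have diffusion speed $\lambda=\beta/(4n)$.

**Independent Cascade Model.** A newly activated node has one chance to activate each inactive out-neighbor, and succeeds independently with probability $\lambda$. For $v\in\mathcal C$, let $\sigma_{\mathcal C}(v)$ be the expected number of nodes activated from $v$, including $v$, in the subgraph induced by $\mathcal C$. Write $\sigma(v)$ for this quantity in the whole network. Thus $R_m(\{v\})=\sigma_{\mathcal C}(v)/N$ and $R(\{v\})=\sigma(v)/N$.

**DEFINITION** 1. (**Retained Influence**) *Let $\mathcal C(v)$ denote the community of $v$. For $1\le s\le L^2/2$, put*

$$H(s)=\max\ \min_v\ \sigma_{\mathcal C(v)}(v),$$

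*where the maximum is over all partitions of the nodes into communities of at most $sn$ nodes.*

**Problem Statement.** Determine $H(s)$. We will show that it agrees, up to logarithmic factors, with

$$F(s)=\max\{b^{9/34},\ \min(s/L,\chi^{1/2})\}.$$

We write $A\lesssim B$ if $A\le c_0(1+\log b)^{c_0}B$ for an absolute constant $c_0$. The letter $c$ denotes a positive absolute constant that may change from line to line.

**Random Walks.** Start at $v\in\mathcal C$ and move repeatedly to a uniformly random out-neighbor. Let $q_v(t)$ be the probability that the first $t$ steps stay in $\mathcal C$, and define

$$h_{\mathcal C}(v)=\sum_{t\ge0}\beta^tq_v(t).$$

The visited sites lift to a simple random walk $X_0,X_1,\dots$ on $\mathbb Z^2$, whose transition operator we call $P$. Let $\rho(x)$ be the fraction of the nodes at site $x$ that belong to $\mathcal C$, extended periodically to $\mathbb Z^2$. Then $q_v(t)=\mathbb E\prod_{j=1}^t\rho(X_j)$.

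We use three standard facts. The first is $\Pr(X_t=x)=O(1/t)$. The second follows from Azuma's inequality:

$$\Pr\Big(\max_{j\le t}|X_j-X_0|\ge r\Big)\le4e^{-r^2/(4t)}. \tag{2}$$

The third is the logarithmic bound on effective resistance in $\mathbb Z^2$ [13]. It says that every $f:\mathbb Z^2\to\mathbb R$ satisfies

$$|f(x)-f(0)|^2\le O(\log(2+|x|))\sum_{\{y,z\}}(f(y)-f(z))^2. \tag{3}$$

Here and below, sums over unordered pairs run over lattice edges.

**LEMMA** 1. *For every $\mathcal C$ and $v\in\mathcal C$, $\sigma_{\mathcal C}(v)\le h_{\mathcal C}(v)$. If $\mathcal C$ consists of whole sites, then $\sigma_{\mathcal C}(v)\ge h_{\mathcal C}(v)-\frac12\ge\frac12h_{\mathcal C}(v)$. In particular, $\chi-\frac12\le\sigma(v)\le\chi$.*

**PROOF.** There are $(4n)^tq_v(t)$ walks of length $t$ from $v$ in $\mathcal C$. A simple path of that length succeeds with probability $\lambda^t$. A union bound gives the first claim.

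Now let $\mathcal C$ consist of the sites in a set $U$, with $v$ at site $x$. Let $S_t$ be the set activated at step $t$. Let $Z_t$ be the number of nodes activated up to that step, and $Z$ the final number. Let $k_t(y)$ count the nodes of $S_t$ at sites adjacent to $y$. Given the history, the expected number of nodes activated at $y\in U$ in step $t+1$ is at least

$$(n-Z_t)^+\big(1-(1-\lambda)^{k_t(y)}\big)\ \ge\ \frac\beta4\,k_t(y)\Big(1-\frac{2Z_t}n\Big).$$

Here we used $1-(1-\lambda)^k\ge k\lambda(1-k\lambda)$ and $k_t(y)\lambda\le Z_t/n$.

Let $\mu(y)$ be the expected total number activated at $y$, and let $P_U$ be the transition matrix of the torus walk restricted to $U$. Summing over $t$ gives $\mu\ge\mathbf 1_x+\beta P_U\mu-\eta$. The error $\eta$ is nonnegative, and $\sum_y\eta(y)\le2\,\mathbb EZ^2/n$ because $\sum_yk_t(y)\le4|S_t|$.

The variable $Z$ is dominated by the total size of a branching process with offspring law $\mathrm{Bin}(4n,\lambda)$. That size has mean $\chi$ and variance at most $\beta\chi^3$, so $\mathbb EZ^2\le\chi^3$. The matrix $(I-\beta P_U)^{-1}$ is nonnegative, and its column sums are the values of $h_{\mathcal C}$, which are at most $\chi$. Hence

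$$\sigma_{\mathcal C}(v)=\sum_y\mu(y)\ge h_{\mathcal C}(v)-2\chi^4/n\ge h_{\mathcal C}(v)-\tfrac12 .$$

Finally, $h_{\mathcal C}\ge1$ always, and $h_{\mathcal C}=\chi$ for the whole network. □

## 4. A BOUND FOR EVERY PARTITION

We first bound the lifetime of a walk in terms of the share of each surrounding circle that its community occupies. We then use the fact that different communities compete for the same circles. Throughout this section, every community has at most $sn$ nodes.

### 4.1 One Community

**LEMMA** 2. *For every node $v$, $\beta^tq_v(t)=O(e^{-ct/b})$.*

**PROOF.** Since $\beta^t\le e^{-t/\chi}$, it suffices to prove $q_v(t)=O(e^{-ct/s})$. The lazy walk on the torus has eigenvalues

$$1-\tfrac12\big(\sin^2(\pi k_1/L)+\sin^2(\pi k_2/L)\big)\in\big[0,\ e^{-2|k|^2/L^2}\big],$$

indexed by integer vectors $k$ with $-L/2<k_i\le L/2$. By Fourier expansion, its $t$-step transition probabilities are at most

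$$L^{-2}\Big(\sum_{j\in\mathbb Z}e^{-2tj^2/L^2}\Big)^2\le\Big(\frac1L+\sqrt{\frac{\pi}{2t}}\Big)^2.$$

Inspect the original walk at the independent time $1+\mathrm{Bin}(t,\frac12)$. Since $\rho$ sums to at most $s$ over the torus, we obtain

$$q_v(t+1)\le\big(\sqrt s/L+\sqrt{\pi s/(2t)}\big)^2.$$

This is below $3/4$ for $t=\lceil100s\rceil$, because $s\le L^2/2$. The bound holds for every starting node, so the Markov property completes the proof. □

Lemma 2 gives $h_{\mathcal C}=O(b)$, which settles the case of bounded $b$. For the rest of this section we assume that $b$ exceeds a large absolute constant, and we put

$$\ell=\log b,\qquad r_0=\ell^4,\qquad r_*=\ell^2\sqrt b .$$

Fix a site as the origin. Let $D\subseteq\mathbb R^2$ be the union of the half-open unit squares centered at the sites with $\rho>1/2$. Let $\varphi(r)$ be the fraction of the circle $|z|=r$ that lies in $D$. For $p\ge0$ define

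$$\alpha(p)=\max\Big\{0,\ \max_{1\le a\le2}(2a-2a^2p)\Big\}. \tag{4}$$

This function is 8-Lipschitz, vanishes for $p\ge1$, and is at most $\min\{4,1/(2p)\}$. Put

$$\Phi(r)=\int_1^r\alpha(\varphi(t))\,\frac{dt}t,\qquad Y=\max_{1\le r\le r_*}r^2e^{-\Phi(r)}\ \ge 1.$$

**LEMMA** 3. *If $v\in\mathcal C$ lies at a site $x_0$ with $|x_0|\le2$, then $h_{\mathcal C}(v)\lesssim Y$.*

**PROOF.** For a nonnegative summable function $f$ on $\mathbb Z^2$, define

$$\mathcal E(f)=\sum_{\{x,y\}}(f(x)-f(y))^2+4\sum_{x:\,\rho(x)\le1/2}f(x)^2 .$$

Let $\hat\varphi(r)=\varphi(r)+1/(2\pi r)$. Let $\hat\alpha(r)=\alpha(\hat\varphi(r))$ on $[r_0,r_*]$, and $\hat\alpha(r)=0$ elsewhere. With $Q=[-\frac12,\frac12]^2$, set

$$\Psi(z)=\int_0^{|z|}\hat\alpha(r)\frac{dr}r,\qquad\psi(x)=\int_Q\Psi(x+z)\,dz.$$

Note that $|\nabla\Psi(z)|=\hat\alpha(|z|)/|z|\le4/r_0$ almost everywhere.

*Step 1: an inequality on circles.* Cut each lattice square along a diagonal, and let $\tilde f$ be the piecewise linear extension of $f$. Every edge is a leg of two triangles of area $1/2$, so

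$$\|\nabla\tilde f\|_2^2=\sum_{\{x,y\}}(f(x)-f(y))^2\le\mathcal E(f).$$

Let $f^*(z)$ be the maximum of $f$ over the sites within distance 2 of $z$. Let $o(z)$ be that maximum minus the corresponding minimum. Any two of these sites are joined by a lattice path of bounded length, so $\|o\|_2^2=O(\mathcal E(f))$. Comparing $\tilde f(z)$ with the value at the nearest site then gives $\|\tilde f\mathbf 1_{D^c}\|_2^2=O(\mathcal E(f))$.

Fix $r$ with $\hat\alpha(r)>0$, so that $\hat\varphi(r)<1$. Let $g$ be the restriction of $\tilde f$ to the circle of radius $r$. Using $L^2$ norms with respect to arc length, let $\gamma=\|g\mathbf 1_{D^c}\|$. By Markov's inequality, the part of $\{g>\gamma\}$ outside $D$ has length at most 1. Thus $\{g>\gamma\}$ is a union of proper arcs of total length at most $2\pi r\hat\varphi(r)$.

A function $g_0$ that vanishes at both ends of an interval of length $d$ satisfies $\|g_0\|\le(d/\pi)\|g_0'\|$. Applying this to $(g-\gamma)^+$ on each arc gives

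$$\|g\|\le2r\hat\varphi(r)\,\|g'\|+\gamma\sqrt{2\pi r}.$$

Since $\hat\alpha\le\min\{4,1/(2\hat\varphi)\}$, it follows that

$$\frac{\hat\alpha(r)}r\|g\|\le\|g'\|+O(r_0^{-1/2})\,\gamma .$$

Taking the $L^2(dr)$ norm yields

$$\big\||\nabla\Psi|\,\tilde f\big\|_2\le\big(1+O(\ell^{-2})\big)\mathcal E(f)^{1/2}.$$

The same bound holds with $f^*$ in place of $\tilde f$, because $f^*\le\tilde f+o$ and $|\nabla\Psi|\le4/r_0$.

*Step 2: return to the lattice.* For $y=x+e_j$ we have

$$\psi(y)-\psi(x)=\int_0^1\!\!\int_Q\partial_j\Psi(x+z+te_j)\,dz\,dt.$$

Each point $x+z+te_j$ is within distance 2 of both $x$ and $y$. Apply Jensen's inequality and sum over $x$ and $j$. Since the translates of $Q$ tile the plane,

$$\sum_{\{x,y\}}f(x)f(y)(\psi(x)-\psi(y))^2\le\int|\nabla\Psi|^2(f^*)^2\le\big(1+O(\ell^{-2})\big)\mathcal E(f). \tag{5}$$

*Step 3: a weighted estimate for the walk.* Let

$$u(x)=\sum_{t\ge1}\beta^t\,\mathbb E\Big[\prod_{j=1}^t\rho(X_j);\ X_t=x\Big].$$

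Then $h_{\mathcal C}(v)=1+\sum_xu(x)$. We have $u=O(\ell)$ uniformly: use $\Pr(X_t=x)=O(1/t)$ for $t\le b^2$, and Lemma 2 for larger $t$. Also $u=\beta\rho\,P(u+\mathbf 1_{x_0})$, and therefore

$$(1+\mathbf 1_{\{\rho\le1/2\}})\,u\le P(u+\mathbf 1_{x_0}). \tag{6}$$

Take $w=e^{(1-1/\ell)\psi}$ and $f=wu$. The weight $w$ is bounded, so $f$ is summable. Moreover, $w=1$ near $x_0$. Multiplying (6) by $4w^2u$, summing over sites and rearranging gives

$$\mathcal E(f)\le\sum_{\{x,y\}}u(x)u(y)(w(x)-w(y))^2+\sum_{y\sim x_0}u(y).$$

A term of the first sum equals $4f(x)f(y)\sinh^2(d/2)$, where $d=(1-1/\ell)(\psi(x)-\psi(y))$. Since $|d|\le4/r_0$, we have $4\sinh^2(d/2)\le(1+O(\ell^{-2}))d^2$. By (5),

$$\mathcal E(f)\le(1-1/\ell)^2\big(1+O(\ell^{-2})\big)\mathcal E(f)+O(\ell).$$

Hence $\mathcal E(f)=O(\ell^2)$. As $f(0)=u(0)=O(\ell)$, inequality (3) gives $f(x)=O(\ell^{3/2})$ for $|x|\le r_*$.

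*Step 4: summation.* We have $0\le\psi=O(\ell)$, so $w\ge ce^{\psi}$. Since $\alpha$ is 8-Lipschitz and at most 4,

$$\psi(x)\ge\Phi(|x|)-4\log r_0-O(1)\qquad(1\le|x|\le r_*).$$

In this range it follows that $u(x)\lesssim e^{-\Phi(|x|)}\le Y/|x|^2$, and these terms sum to $\lesssim Y$. The origin contributes $O(\ell)$. The sites with $|x|>r_*$ contribute $O(1)$ in total: use (2) for $t\le b\ell^2$, and Lemma 2 for larger $t$. □

### 4.2 Where Communities Meet

**DEFINITION** 2. (**Junction**) *A junction is a $2\times2$ group of sites that holds nodes of at least three communities.*

**LEMMA** 4. *In every partition, some node has $h_{\mathcal C(v)}(v)\lesssim b^{1/2}$. At every junction, some node has $h_{\mathcal C(v)}(v)\lesssim b^{9/34}$.*

**PROOF.** At a junction, choose three nodes from distinct communities, and put the origin at one of the four sites. Define $D_i,\varphi_i,\Phi_i,Y_i$ for these communities as in Section 4.1. Let $r_i$ attain the maximum in $Y_i$, and number the communities so that $r_1\le r_2\le r_3$.

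The sets $D_i$ are disjoint, so $\varphi_1+\varphi_2+\varphi_3\le1$ on every circle. Use $a=5/4$ in (4) for the first community and $a=5/3$ for the other two. This gives

$$16\alpha(\varphi_1)+9\alpha(\varphi_2)+9\alpha(\varphi_3)\ge100-50(\varphi_1+\varphi_2+\varphi_3)\ge50. \tag{7}$$

The choice $a=1$ gives

$$\alpha(\varphi_2)+\alpha(\varphi_3)\ge4-2(\varphi_2+\varphi_3)\ge2. \tag{8}$$

Apply (7) on $[1,r_1]$, apply (8) on $[r_1,r_2]$, and use $\alpha\ge0$ on $[r_2,r_3]$. We obtain

$$16\Phi_1(r_1)+9\Phi_2(r_2)+9\Phi_3(r_3)\ge50\log r_1+18\log\frac{r_2}{r_1}=32\log r_1+18\log r_2 .$$

Therefore

$$Y_1^{16}\,Y_2^{9}\,Y_3^{9}\le r_3^{18}\le r_*^{18}.$$

So $\min_iY_i\le r_*^{18/34}\lesssim b^{9/34}$, and Lemma 3 proves the second claim.

For the first claim, the network is connected and there are at least two communities. Choose adjacent nodes from different communities, put the origin at the site of one of them, and number them so that $r_1\le r_2$. Inequality (8), applied to this pair on $[1,r_1]$, gives $Y_1Y_2\le r_2^2\le r_*^2$. Lemma 3 again applies. □

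### 4.3 Partitions Without Junctions

**LEMMA** 5. *In a partition without a junction, some node has $h_{\mathcal C(v)}(v)\le96\,s/L$.*

**PROOF.** Each site holds nodes of at most two communities. Label it with one that contains at least half of its nodes. View the sites as an $L\times L$ array and cover it with the closed unit squares centered at the sites. For each label, take the connected components of the union of its squares.

Lebesgue's covering theorem [11] states that if finitely many closed sets cover a square and none meets two opposite sides, then some point lies in three of them. A point in three components would give three different labels in a $2\times2$ group. Hence some component meets two opposite sides. After possibly exchanging the axes, we have a community $\mathcal C$ with $\rho\ge1/2$ at some site of every column.

The average of $\rho$ over the torus is at most $1/2$. Thus at least $L/3$ columns contain a site with $\rho\le3/4$. In such a column, start at a site with $\rho\ge1/2$ and move cyclically to the next site $y$ with $\rho(y)\le3/4$. The site $x$ just before $y$ has $\rho(x)\ge1/2$.

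Let $p(v)$ be the probability that one step from $v$ leaves $\mathcal C$. Every node of $\mathcal C$ at $x$ has $p(v)\ge1/16$, so $\sum_{v\in\mathcal C}p(v)\ge nL/96$.

Now sum the equation

$$h_{\mathcal C}(v)=1+\frac{\beta}{4n}\sum_{v'\in\mathcal C,\ v'\sim v}h_{\mathcal C}(v')$$

over $v\in\mathcal C$. Since adjacency is symmetric,

$$sn\ge|\mathcal C|=\sum_{v\in\mathcal C}h_{\mathcal C}(v)\big(1-\beta+\beta p(v)\big)\ge\sum_{v\in\mathcal C}h_{\mathcal C}(v)p(v)\ge\frac{nL}{96}\min_{v\in\mathcal C}h_{\mathcal C}(v).\qquad\square$$

**THEOREM** 1. *In the cellular grid network, $H(s)\lesssim F(s)$ for all $1\le s\le L^2/2$.*

**PROOF.** By Lemma 1 it suffices to find, in any partition, a node with $h_{\mathcal C(v)}(v)\lesssim F(s)$. Lemma 2 covers bounded $b$. If there is a junction, use the second claim of Lemma 4. Otherwise, the first claim and Lemma 5 give a node with $h_{\mathcal C(v)}(v)\lesssim\min(s/L,\chi^{1/2})$. □

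## 5. PARTITIONS THAT ATTAIN THE BOUND

Inequality (7) is tight when the three communities occupy the fractions $2/5$, $3/10$ and $3/10$ of a circle. These are the angles $144^\circ$, $108^\circ$ and $108^\circ$. Inequality (8) is tight for two half-planes. We build a partition that has the first shape near each meeting point and the second shape farther away. All communities in this section consist of whole sites.

### 5.1 Walks in Cones

We use only the exponents $a\in\{1,\frac54,\frac43,\frac53\}$, so constants that depend on $a$ are absolute.

**LEMMA** 6. *Let $t\ge2$.*

*(a) If $\Gamma$ is an open cone with apex $X_0$ and opening $\pi/a$, then $\Pr(X_1,\dots,X_t\in\Gamma)\ge c\,(t\log t)^{-a/2}$.*

*(b) If $X_0$ lies at depth $d$ in an open half-plane, with $1\le d\le\sqrt t$, then the walk stays in it for $t$ steps with probability at least $c\,d\,(t\log t)^{-1/2}$.*

**PROOF.** We construct a function $G\ge0$ that vanishes outside the domain and satisfies $PG\ge G$. For a half-plane, let $G$ be the distance to the complement.

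For $a>1$, take polar coordinates $(r,\omega)$ in which $\Gamma=\{r>0,\ |\omega|<\pi/(2a)\}$. For a large constant $A$, put

$$g=r^a\cos(a\omega)-A\cos\omega,\qquad G=g^+\mathbf 1_\Gamma .$$

On $\Gamma$ we have $\cos\omega\ge c$. Hence $G>0$ implies $r^a\ge cA$, so that $r$ is large. At such a site, Taylor's theorem gives

$$4(Pg-g)=Ar^{-2}\cos\omega+O(r^{a-4}+Ar^{-4})\ge0 .$$

Any neighbor outside $\Gamma$ has $\pi/(2a)\le|\omega|<\pi/2$, and so $g\le0$ there. Thus $PG\ge Pg\ge G$ wherever $G>0$. Elsewhere $PG\ge G$ is trivial.

In both cases, optional stopping shows that a walk started at a site $x$ of the domain satisfies

$$G(x)\le\mathbb E\big[G(X_t);\ \text{the walk stays in the domain for }t\text{ steps}\big]. \tag{9}$$

For (a), one of the four lattice directions is within $45^\circ$ of the axis of $\Gamma$. A bounded number of steps in that direction, which has probability at least $c$, leads inside $\Gamma$ to a site $x$ with $G(x)\ge1$. For (b), take $x=X_0$, so that $G(x)=d\ge1$.

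In either case $G(X_t)=O(t^2)$. By (2), displacements larger than a suitable constant times $\sqrt{t\log t}$ contribute at most $1/2$ to (9). For the remaining displacements, $G(X_t)=O((t\log t)^{a/2})$, where $a=1$ in (b). Both claims follow. □

**LEMMA** 7. *Let $0<r\le\sqrt b$.*

*(a) Suppose that $v\in\mathcal C$ lies at site $x$, and that $\mathcal C$ contains all sites of an open sector with apex $x$, opening $\pi/a$ and radius $r$. Then $h_{\mathcal C}(v)\gtrsim r^{2-a}$.*

*(b) Suppose that a simple polygon has at least four sides, that its interior angles are at least $\pi/a$, and that its nonadjacent sides are more than $2r$ apart. Then each of its points is the apex of such a sector contained in its interior.*

**PROOF.** (a) For bounded $r$, use $h_{\mathcal C}\ge1$. Otherwise let $t=\lfloor r^2/\log^2r\rfloor$. By (2), the probability of traveling distance $r$ in $t$ steps is smaller than every fixed power of $1/r$. Lemma 6(a) therefore gives $q_v(t)\gtrsim r^{-a}$. Since $t\le\chi$, we have $\beta^t\ge1/4$, and so $h_{\mathcal C}(v)\ge t\,q_v(t)/4\gtrsim r^{2-a}$.

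(b) A disc of radius $r$ meets at most two sides, and if it meets two, they are adjacent. Inside the disc centered at the given point, the polygon thus coincides with the plane, a half-plane, or a wedge of angle at least $\pi/a$. A convex wedge contains its translate to any of its points. A reflex wedge is a union of two half-planes. In every case the sector exists. □

### 5.2 The Cross-and-Block Partition

Assume that $b$ exceeds a large absolute constant, and set

$$\Lambda=\frac{L}{\lceil2L/\sqrt b\,\rceil},\qquad W=\Lambda^{12/17}.$$

Since $b\le L^2/2$, we have $\sqrt b/3\le\Lambda\le\sqrt b/2$. The partition is built in four steps.

1. The *horizontal bar* is a convex decagon, symmetric in both coordinate axes, with tips $(\pm3\Lambda/8,0)$ and long sides at heights $\pm W$. From the right tip, its boundary runs along two sides of equal length, in directions $108^\circ$ and $144^\circ$, up to height $W$. All ten interior angles equal $144^\circ$. The *vertical bar* is its rotation by $90^\circ$.
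2. A *cross* is the union of the two bars and the diamond $\{|z_1|+|z_2|\le\Lambda/4\}$. Place a cross at each point of $\Lambda\mathbb Z^2$. These crosses are disjoint.
3. A *block* is the closure of what remains of a square of the grid $\Lambda\mathbb Z^2$ after the crosses are removed.
4. Since $L/\Lambda$ is an integer, crosses and blocks tile the torus. Assign each site to a tile that contains it, and make each tile a community.

Every tile fits in an axis-parallel square of side $\Lambda$, so it receives at most $(\Lambda+1)^2\le s$ sites. Three tiles meet only at the tips of the bars.

**LEMMA** 8. *In the cross-and-block partition, every node has $h_{\mathcal C(v)}(v)\gtrsim\Lambda^{9/17}$.*

**PROOF.** We consider three kinds of sites.

*Sites in a cross.* The interior angles of a cross are $144^\circ$ and $225^\circ$, and its nonadjacent sides are more than $W/2$ apart. Lemma 7 with $a=5/4$ and $r=W/4$ gives $h_{\mathcal C}\gtrsim W^{3/4}=\Lambda^{9/17}$.

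*Sites in the body of a block.* Consider the block in $[0,\Lambda]^2$. Its *body* consists of the points of $[W,\Lambda-W]^2$ at $\ell_1$-distance at least $\Lambda/4$ from all four corners of $[0,\Lambda]^2$. This is an octagon with angles $135^\circ$ and sides longer than $\Lambda/4$. Lemma 7 with $a=4/3$ and $r=\Lambda/10$ gives $h_{\mathcal C}\gtrsim\Lambda^{2/3}\ge\Lambda^{9/17}$.

*The remaining sites of a block.* By symmetry of the tiling, we may assume that the site $z$ has $0\le z_2<W$ and $z_1\le\Lambda/2$. It is not in the interior of the horizontal bar at the origin. Hence $z_1\ge3\Lambda/8-W$, and $z$ lies on or beyond the line through one of the two short upper right sides of that bar.

Those sides have outward normals in directions $18^\circ$ and $54^\circ$. Every direction in $(0^\circ,108^\circ)$ makes an acute angle with both normals. The open cone $\Gamma$ with apex $z$ and these directions therefore misses the bar. The disc of radius $\Lambda/10$ around $z$ meets no other bar and no diamond. Within this disc, both $\Gamma$ and the half-plane above height $W$ lie in the interior of the block.

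Let $\ell=\log b$, $t_1=\lceil W^2\ell^2\rceil$ and $t_2=\lfloor\Lambda^2/\ell^2\rfloor$. By Lemma 6(a) with $a=5/3$, the walk from $z$ stays in $\Gamma$ for $t_1$ steps with probability $\gtrsim W^{-5/3}$.

By the central limit theorem, in any $\lceil W^2\rceil$ steps the height changes by more than $2W$ with probability at least $c$. The height thus stays in $[0,2W]$ for $t_1$ steps with probability at most $e^{-c\ell^2}$, which is negligible. So with probability $\gtrsim W^{-5/3}$, the walk exceeds height $2W$ by time $t_1$ without leaving $\Gamma$.

Apply Lemma 6(b) at the first such time. With conditional probability $\gtrsim W/\Lambda$, the walk stays above height $W$ for $t_2$ further steps. By (2), it leaves the disc within $t_1+t_2$ steps with probability at most $4e^{-c\ell^2}$, which is again negligible.

Hence $q_v(t_2)\gtrsim W^{-2/3}/\Lambda$. Since $t_2\le\chi$,

$$h_{\mathcal C}(v)\ge t_2\,q_v(t_2)/4\gtrsim\Lambda W^{-2/3}=\Lambda^{9/17}.\qquad\square$$

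**THEOREM** 2. *In the cellular grid network, $H(s)\gtrsim F(s)$ for all $1\le s\le L^2/2$.*

**PROOF.** We have $H(s)\ge1$ and $F(s)\le b$, so we may assume that $b$ is large. Lemmas 1 and 8 give $H(s)\gtrsim b^{9/34}$.

For the other term, let $k=\lfloor\min(s/(2L),\chi^{1/2})\rfloor$. If $k=0$, that term is below 2. Otherwise, divide the columns into strips of between $k$ and $2k$ consecutive columns. Each strip has at most $s$ sites. Each site is the center of an open half-disc of radius $k/2\le\sqrt b$ whose sites all lie in its strip. Lemma 7(a) with $a=1$, followed by Lemma 1, gives $H(s)\gtrsim k$. □

### 5.3 Consequence for the Precision Analysis of CGA

All nodes of the network have the same influence, which lies in $[\chi-\frac12,\chi]$ by Lemma 1. Theorems 1 and 2 therefore give the following.

**COROLLARY** 1. *In the cellular grid network, let $\kappa(s)$ be the least factor for which some partition into communities of at most $sn$ nodes satisfies (1). For $1\le s\le L^2/2$,*

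$$\chi/F(s)\ \lesssim\ \kappa(s)\ \lesssim\ \chi/F(s).$$

*In particular, every factor $\kappa$ that is valid for such a partition has $1-e^{-1/\kappa}\lesssim F(s)/\chi$.*

Table 2 lists the regimes.

**Table 2: The optimal trade-off for $L\ge2\chi$, up to logarithmic factors**

| Size limit | Retained influence $H(s)$ | Least factor $\kappa(s)$ | Attained by |
|---|---|---|---|
| $1\le s\le\chi$ | $s^{9/34}$ | $\chi s^{-9/34}$ | Crosses and blocks |
| $\chi\le s\le L\chi^{9/34}$ | $\chi^{9/34}$ | $\chi^{25/34}$ | Crosses and blocks |
| $L\chi^{9/34}\le s\le L\chi^{1/2}$ | $s/L$ | $\chi L/s$ | Strips |
| $L\chi^{1/2}\le s\le L^2/2$ | $\chi^{1/2}$ | $\chi^{1/2}$ | Strips |

*Remarks:* Throughout the second row, allowing larger communities improves the best factor only logarithmically. For fixed $\chi$ and $n$, this row extends from communities of constant size to communities of order $\sqrt N$ nodes.

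Familiar tilings fall short of the optimum. Suppose that, within distance $r_*$ of a node, its community lies in a $120^\circ$ wedge whose apex is at bounded distance from the node. This is the situation at a corner of a honeycomb. Then $\varphi(r)\le1/3+O(1/r)$, and Lemma 3 gives $h_{\mathcal C}\lesssim b^{1/4}$. For the $90^\circ$ corner of a square district, the same argument gives $h_{\mathcal C}\lesssim1$.

Corollary 1 limits the guarantee (1) and the ratio that [19] derives from it. It does not show that CGA selects poor seeds on this network, since seeds can be placed far from the borders. Our proofs do not depend on the correctness of the analysis in [19].

## 6. CONCLUSIONS AND FUTURE WORK

We have determined, up to logarithmic factors, how much influence every node of a densely populated cellular grid can retain in communities of a given size. Over a wide range of sizes the answer is $\chi^{9/34}$ out of $\chi$. No detection method does better, and crosses and blocks attain this value. An analysis that gives a constant ratio on these networks as $\chi$ grows must therefore relax (1), for example by exempting border nodes or by letting communities overlap.

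The results are asymptotic, and we have not optimized the logarithmic factors. It would be interesting to remove them, and to treat uneven populations and higher dimensions. Theorem 1 does not use the assumption $n\ge4\chi^4$. With few nodes per cell, however, cascades need not behave like random walks, and we do not know the optimal exponent.
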